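# Instance-Optimal and Minimax Learning of Consumer Preferences with Any Display Capacity

Claude

*Autonomous unpublished manuscript*

A company wants to find the most preferred of $K$ products by showing subsets to consumers and recording their choices. For unrestricted displays, Feng, Caldentey and Ryan (2022) gave a policy that is optimal in the worst case over $p$-separable preferences, to first order as the error probability $\delta$ vanishes. We strengthen this theorem in two ways.

First, we determine the minimax number of votes under every limit on the display size. It equals $T\log(1/\delta)+O(1)$, with $T$ in closed form. The only exceptions are finitely many explicit values of $p$, where the remainder is $\Theta(\sqrt{\log(1/\delta)})$.

Second, we give a policy that attains the instance-specific lower bound at *every* preference. Outside the exceptional cases, its worst-case cost exceeds the minimax value by an amount that can be made to grow arbitrarily slowly. For unrestricted displays and $K\ge4$, no instance-optimal policy can keep this excess bounded.

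*Key words:* sequential learning, maximum selection, capacity constraints, instance optimality, preference learning

## 1. Introduction

**Problem Overview.** A company shows each arriving consumer at most $\kappa$ of its $K$ products and observes which one is chosen. It must name the best product with probability at least $1-\delta$, using as few votes as possible. Write $L=\log(1/\delta)$.

Feng, Caldentey and Ryan (2022), henceforth FCR, treat $\kappa=K$. They show that a preference $f$ requires asymptotically at least $L/I_*(f)$ votes, where $I_*$ is Chernoff's information measure. Their main theorem (Theorem 5) says that their Myopic Tracking Policy (MTP) attains the worst-case value of this bound. Their concluding section asks about instance-specific optimality, a bounded remainder, and restricted displays.

Yang and Feng (2026) obtain a bounded remainder for $\kappa=K$ with their Nested Elimination (NE) policy. They also treat $\kappa<K$ with a tournament. It is worst-case optimal for $\kappa=2$, but for $\kappa\ge3$ it is guaranteed optimal only up to a factor depending on $\kappa$. Neither MTP nor NE is instance-optimal.

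**Summary of Methodology and Results.** We prove three things.

1. For every capacity, we find the exact minimax constant $T$ and the order of the remainder (Theorems 1 and 2). A simple rule attains both: always display the products against which there is the least evidence.
2. One policy uses $(1+o(1))L/I_*(f)$ votes for every $f$ and keeps that worst-case guarantee, up to an arbitrarily slowly diverging additive term (Theorem 3).
3. In FCR's setting with $K\ge4$, this additive term cannot be bounded (Theorem 4).

The gains are in the leading term. Knockout tournaments of small matches can lose a factor of order $\kappa$, and MTP and NE can lose an unbounded factor on individual instances (Section 8).

## 2. Related Literature

1. **Selection from Choices.** The model and the Ordinal Attraction preference are due to FCR, as are the drift bound in Lemma 1 and the dual weights for $\kappa=K$. Our elimination statistic extends that of Yang and Feng (2026), and our first policy reduces to NE when $\kappa=K$. The value of $T$ was known for $\kappa\in\{2,K\}$. For pairwise comparisons with a fixed error rate, Zhu et al. (2023) obtain the sharp constant as the number of items grows. Corollary 2 gives it for every fixed $\kappa$, using a tournament in the style of Feige et al. (1994).

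2. **Sequential Design.** First-order instance optimality is classical in other models (Chernoff 1959, Garivier and Kaufmann 2016, Deshmukh et al. 2019). So is estimating first and verifying afterwards (Kiefer and Sacks 1963, Karnin 2016). What is new in Theorems 3 and 4 is the simultaneous additive guarantee, uniform over all preferences, and its sharpness. Keener (1984) and Lalley and Lorden (1986) study second-order efficiency with finitely many states.

3. **Tools.** Our display rule is analogous to the level algorithm for scheduling (Horvath et al. 1977). Proposition 1 uses pooling from isotonic regression (Barlow et al. 1972) to compute a reverse information projection. Such projections yield valid tests (Grünwald et al. 2024).

## 3. Roadmap of Analysis and Results

Section 4 sets up the model. Section 5 computes $I_*(f)$, defines $T$, and gives the lower bounds. Section 6 matches the worst-case bound. Section 7 adds a verification stage that exploits easy instances and is abandoned cheaply when it fails. Section 8 gives examples. The proofs are in the appendices.

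## 4. Model and Problem Formulation

Fix $2\le\kappa\le K$ and $p\in(0,1)$. Put $\ell=\log(1/p)$ and $\mathcal S=\{S\subseteq[K]:2\le|S|\le\kappa\}$.

**Definition 1 ($p$-Separable Preferences).** A preference $f$ assigns to each $S\in\mathcal S$ a strictly positive distribution $f(\cdot|S)$ on $S$. It belongs to $\mathcal M_p$ if there is a ranking of $[K]$ such that $f(k|S)\le p\,f(j|S)$ whenever $j,k\in S$ and $j$ is ranked above $k$.

In round $t$, a policy chooses $S_t\in\mathcal S$ from the history, possibly at random, and observes a vote $X_t\sim f(\cdot|S_t)$. At a stopping time $\tau$ it names a product. The value of $p$ is known.

**Definition 2 (Accuracy).** A policy is *$\delta$-accurate* if, under every $f\in\mathcal M_p$, it stops almost surely and names the top product with probability at least $1-\delta$. An *accurate family* has one $\delta$-accurate policy for each $\delta\in(0,1)$.

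The minimax number of votes is
$$V(\delta)=\inf_{\pi\ \delta\text{-accurate}}\ \sup_{f\in\mathcal M_p}\mathbb E^\pi_f[\tau].$$

In the analysis, we label products so that the true ranking is $1,2,\dots,K$. The *position* of $k\in S$ is $|S\cap[k]|$. Let $\Lambda_n=1+p+\dots+p^{n-1}$. The Ordinal Attraction preference $f^0$ selects position $i$ of $S$ with probability $p^{i-1}/\Lambda_{|S|}$.

The letter $C$ denotes finite constants that depend only on $(K,\kappa,p)$.

## 5. Lower Bounds on the Required Number of Votes

Let $D_S(f\|g)$ be the Kullback–Leibler divergence between $f(\cdot|S)$ and $g(\cdot|S)$. Chernoff's measure is
$$I_*(f)=\sup_{\lambda}\inf_g\sum_S\lambda(S)D_S(f\|g).$$
Here $\lambda$ ranges over distributions on $\mathcal S$, and $g$ over preferences in $\mathcal M_p$ whose top product differs from that of $f$.

For $k\ge2$, define an alternative $g^k$ as follows. If $k\notin S$, let $g^k(\cdot|S)=f(\cdot|S)$. Otherwise let $q_0=f(k|S)$, and let $q_1>q_2>\cdots$ be the probabilities of the other products in $S$. Choose $m$ to maximize
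$$z_m=(q_0+\dots+q_m)/\Lambda_{m+1},\qquad 0\le m<|S|.$$
Obtain $g^k(\cdot|S)$ by replacing $q_i$ with $z_mp^i$ for each $i\le m$.

**Proposition 1.** *Let $f\in\mathcal M_p$.*

*(a) The preference $g^k$ is in $\mathcal M_p$ and has top product $k$. For every $g\in\mathcal M_p$ with top product $k$ and every $S$,*
$$\sum_{x\in S}g(x|S)\frac{f(x|S)}{g^k(x|S)}\le1.$$

*(b) $I_*(f)=\max_\lambda\min_{k\ge2}\sum_S\lambda(S)D_S(f\|g^k)>0$.*

*(c) For every accurate family and $\eta>0$, $\mathbb P_f\big(\tau\le(1-\eta)L/I_*(f)\big)\to0$ as $\delta\downarrow0$.*

**The Worst-Case Constant.** Put $c_2=1+p$ and $c_n=p^{n-1}$ for $n\ge3$, so that $c_2+\dots+c_n=\Lambda_n$. Define
$$\alpha_n=\Lambda_n-np^{n-1},\qquad m_j=\frac{\alpha_{j+1}+\dots+\alpha_\kappa}{K-j},\qquad \bar\alpha=\max_{1\le j<\kappa}m_j.$$
Note that $\alpha_1=0$ and $\alpha_{n+1}-\alpha_n=np^{n-1}(1-p)>0$. Let $r$ be the largest maximizer of $m_j$, and set
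$$\boxed{\,T=\frac1\ell\sum_{n=2}^{\kappa}\frac{c_n}{\min\{\alpha_n,\bar\alpha\}}\,}\tag{1}$$

Informally, the best $r$ products remain on display. The other $K-r$ share the remaining slots, and each accumulates evidence at a rate proportional to $\bar\alpha$. For $\kappa=K$, formula (1) is FCR's constant $1/I_*^{\rm OA}=1/I_*(f^0)$ (their Proposition 2).

**Definition 3.** The triple $(K,\kappa,p)$ is *critical* if $\alpha_r=\bar\alpha$, and *regular* otherwise.

The cases $\kappa=2$ and $\kappa=K$ are always regular. For given $(K,\kappa)$, a critical $p$ solves one of the equations $\alpha_j=m_j$, each a polynomial equation of degree $\kappa-1$. There are therefore finitely many. The triple $(4,3,\tfrac12)$ is an example.

**Theorem 1 (Worst-Case Lower Bound).** *Every $\delta$-accurate policy has $\mathbb E_{f^0}[\tau]\ge T(L-3)$. In the critical case, there is $c>0$ such that, for all small $\delta$, every $\delta$-accurate policy has $\mathbb E_{f^0}[\tau]\ge TL+c\sqrt L$.*

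## 6. Worst-Case Analysis: Balanced Elimination Policy

Consider the rounds up to $t$ that displayed both $j$ and $k$. Let $w_{jk}(t)$ be the number of votes for $j$ minus the number for $k$ in those rounds. The *score* of $k$ measures the evidence against it:
$$Z_k(t)=\sum_{j\ne k}w_{jk}(t)^+.$$

**Algorithm 1: Balanced Elimination Policy (BEP).**

- **Step 0.** Set $M=\lceil(L+(K-1)\log2)/\ell\rceil$. A product is *active* while its score is below $M$.
- **Step 1.** If only one product is active, stop and name it.
- **Step 2.** Display the $\kappa$ active products with the smallest scores, or all active products if fewer remain. Break ties by any fixed rule. Record the vote and return to Step 1.

Put $\psi(\delta)=1$ in the regular case and $\psi(\delta)=1+\sqrt L$ in the critical case.

**Theorem 2 (Accuracy and Sample Complexity of BEP).** *For every $\delta\in(0,1)$, BEP is $\delta$-accurate and*
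$$\sup_{f\in\mathcal M_p}\mathbb E_f[\tau]\le TL+C\psi(\delta).$$

Theorems 1 and 2 give the minimax value.

**Corollary 1.** *As $\delta\downarrow0$, $V(\delta)=TL+O(1)$ in the regular case, and $V(\delta)=TL+\Theta(\sqrt L)$ in the critical case.*

For a fixed capacity, the result is also uniform in $K$. Let $A=\alpha_2+\dots+\alpha_\kappa$ and $K_0=\lfloor A/\alpha_2\rfloor+2$.

**Corollary 2.** *There is $C'$, depending only on $(\kappa,p)$, such that for all $K\ge K_0$ and $\delta\in(0,1)$,*
$$\Big|V(\delta)-\frac{(K-1)\Lambda_\kappa}{\ell A}\,L\Big|\le C'K.$$

## 7. Robust Learning and Guarded Verification Policy

BEP weighs every vote as if preferences were as noisy as possible. To exploit easier instances, we learn the weights.

Fix an integer $B\ge1$. A *plan* consists of a candidate product $i$, a distribution $\lambda$ on $\mathcal S$, and functions $\phi_k(x,S)\in[-B,B]$ for $k\ne i$. These must satisfy
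$$\sum_{x\in S}g(x|S)e^{\phi_k(x,S)}\le1\quad\text{for all $S$ and all $g\in\mathcal M_p$ with top product $k$.}\tag{2}$$
Plans form a nonempty compact set. The *rate* of a plan under $f$ is
$$\min_{k\ne i}\sum_S\lambda(S)\sum_{x\in S}f(x|S)\phi_k(x,S).$$

**Algorithm 2: Guarded Verification Policy (GVP).**

- **Step 1.** Display each $S\in\mathcal S$ exactly $B^4$ times. Choose a plan of maximal rate under the empirical frequencies $\hat f$.
- **Step 2.** Restart the clock and draw displays independently from $\lambda$. Let $G_k(t)=\sum_{v\le t}\phi_k(X_v,S_v)$ and $G(t)=\min_{k\ne i}G_k(t)$. After each vote, stop and name $i$ if $G(t)\ge\log(2/\delta)$. Otherwise, go to Step 3 if
$$G(t)<t/T+t^{3/4}-B^3.\tag{3}$$
- **Step 3.** Run BEP on fresh votes with error probability $\delta/2$.

The linear term in (3) keeps a successful verification from being much slower than BEP. The concave term makes late failures unlikely, whatever the true rate of the plan.

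**Theorem 3 (Simultaneous Optimality of GVP).** *Let $B=B(\delta)\to\infty$ with $B^8=o(L)$ as $\delta\downarrow0$. Then GVP is $\delta$-accurate, and*
$$\lim_{\delta\downarrow0}\frac{\mathbb E_f[\tau]}{L}=\frac1{I_*(f)}\quad\text{for every }f\in\mathcal M_p,\tag{4}$$
$$\sup_{f\in\mathcal M_p}\mathbb E_f[\tau]\le TL+C\big(\psi(\delta)+B^8\big)\quad\text{for every }\delta\in(0,1).\tag{5}$$

In the regular case, take any $h(\delta)\to\infty$ and choose $B^8=o(\min\{h,L\})$. By Theorem 1, GVP then uses at most $V(\delta)+h(\delta)$ expected votes under every preference, for all small $\delta$. In FCR's setting, this is best possible.

**Theorem 4 (The Price of Instance Optimality).** *Let $\kappa=K\ge4$. Every accurate family that satisfies (4) has $\mathbb E_{f^0}[\tau]-V(\delta)\to\infty$ as $\delta\downarrow0$.*

## 8. Numerical Illustrations

**Capacity.** Consider a knockout tournament whose matches are separate $\delta$-accurate selections among at most $\kappa$ products. It needs at least $(K-1)/(\kappa-1)$ matches. By Theorem 1, each costs at least $c_2(L-3)/(\ell\alpha_2)$ expected votes under $f^0$.

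For $K\ge K_0$, its leading constant therefore exceeds $T$ by a factor of at least $c_2A/((\kappa-1)\alpha_2\Lambda_\kappa)$. This factor tends to $(\kappa+1)/3$ as $p\uparrow1$.

**Easy Instances.** Let $K=2$ and $f=(1-\xi,\xi)$. Both MTP and NE stop when the vote difference is about $L/\ell$, so their leading constant is $1/(\ell(1-2\xi))$. It diverges as $p\uparrow1$, while $1/I_*(f)$ stays bounded. For $p=0.9$ and $\xi=0.1$, the two constants are about $11.9$ and $2.43$.

## 9. Concluding Remarks and Further Directions

We have found the minimax constant for every display capacity and shown how to combine it with instance optimality. Several questions remain. We have not optimized the constants $C$ or found the coefficient of $\sqrt L$ in the critical case. Theorem 4 covers only unrestricted displays. Finally, BEP needs only polynomial work per vote, but GVP enumerates all display sets, so it is practical only for small $\kappa$.

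## Appendix A: Preliminaries

Ville's inequality says that a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$. Let $U$ be a martingale with $U_0=0$ whose increments lie, conditionally, in intervals of length $2b$. Ville's inequality and Hoeffding's lemma give
$$\mathbb P(\exists t:\ U_t\ge x+\eta t)\le e^{-2\eta x/b^2}\qquad(x\ge0,\ \eta>0).\tag{6}$$

For any policy, define
$$Y_k(t)=\sum_{j<k}w_{jk}(t).$$
If $k$ is displayed in position $i$, then $Y_k$ rises by one when a better product is chosen and falls by $i-1$ when $k$ is chosen. It does not move otherwise.

Let $d_k(S)$ be its expected increment under display $S$. Then
$$N_k(t)=Y_k(t)-\sum_{v\le t}d_k(S_v)$$
is a martingale with increments bounded by $\kappa$. We freeze these processes after $\tau$. The martingale has mean zero at every integrable stopping time.

Products $k>r$ form the *tail*. We write $\bar Y,\bar d,\bar N$ for averages over the tail.

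**Lemma 1.** *If $k$ has position $i$ in $S$, then $d_k(S)\ge\alpha_i/\Lambda_{|S|}$, with equality under $f^0$. Moreover, $d_k(S)\ge d_j(S)$ for all $j\le k$.*

*Proof.* Let $q_1>\dots>q_n$ be the choice probabilities in $S$. Then $d_k(S)=\sum_{h\le i}(q_h-q_i)$, which is nonnegative and nondecreasing in $i$.

Put $\sigma=q_1+\dots+q_i$. Since $q_h/p^{h-1}$ is nonincreasing, $\sigma\ge\Lambda_i/\Lambda_n$ and $q_i\le\sigma p^{i-1}/\Lambda_i$. Hence $\sigma-iq_i\ge\sigma\alpha_i/\Lambda_i\ge\alpha_i/\Lambda_n$. All these are equalities under $f^0$. ∎

**Lemma 2.** *We have $\alpha_r\le\bar\alpha\le\alpha_{r+1}$, and the second inequality is strict if $r\le\kappa-2$. In the critical case, $r\ge2$ and $m_{r-1}=m_r$. If $K\ge K_0$, then $r=1$.*

*Proof.* For $2\le j<\kappa$, $m_{j-1}$ is a strict convex combination of $\alpha_j$ and $m_j$. Thus $m_{r-1}\le m_r$ gives $\alpha_r\le m_r$, with equality exactly when $m_{r-1}=m_r$. If $r=1$, then $\alpha_r=0<\bar\alpha$.

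For $r\le\kappa-2$, the inequality $m_r>m_{r+1}$ gives $\alpha_{r+1}>m_r$. For $r=\kappa-1$, we have $m_r\le\alpha_\kappa$ directly.

Finally, $r\ge2$ implies $A=\sum_{i\le r}\alpha_i+(K-r)\bar\alpha\ge(K-1)\alpha_2$, so $K<K_0$. ∎

**Lemma 3.** *Let $f,g\in\mathcal M_p$ have different top products. Let $\mathcal L_t$ be the log-likelihood ratio of $f$ to $g$. Under a $\delta$-accurate policy,*
$$\mathbb P_f(\mathcal L_\tau\le L-x)\le\min\{\delta+e^{-x},e^{L-x}\},\qquad \mathbb E_f(L-\mathcal L_\tau)^+\le3.$$

*Proof.* For any event $\mathcal E$ determined by time $\tau$, a change of measure gives
$$\mathbb P_f(\mathcal E,\ \mathcal L_\tau\le L-x)\le e^{L-x}\,\mathbb P_g(\mathcal E).$$
Apply this to the event that the top product of $f$ is named, and then to the whole space. Integrating the first bound over $[0,2L]$ and the second over $[2L,\infty)$ gives at most $2L\delta+1+\delta\le3$. ∎

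## Appendix B: Proof of Proposition 1

**(a)** Only sets $S\ni k$ need checking. Put $y_i=q_i/p^i$. Then $y_1\ge y_2\ge\cdots$, and $z_j$ is a weighted average of $y_0,\dots,y_j$. Maximality of $z_m$ gives $y_m\ge z_m$ if $m\ge1$. It also gives $y_{m+1}\le z_m$ if that index exists.

The new probabilities sum to one. Divided by $p^i$, they are nonincreasing in $i$. So $g^k$ is $p$-separable for the ranking that moves $k$ to the top.

Let $\rho_i$ be the ratio $f/g^k$ at index $i$. It equals $y_i/z_m$ for $i\le m$, and 1 afterwards. Hence $\rho_i-1$ is nonnegative and nonincreasing for $i\ge1$.

Write $g_i$ for the probabilities under $g$, indexed in the same way. The $i$th largest of $g_1,g_2,\dots$ is at most $p^ig_0$. By the rearrangement inequality,
$$\sum_ig_i(\rho_i-1)\le g_0\sum_{i=0}^mp^i(\rho_i-1)=0.$$

**(b)** By (a) and Jensen's inequality, every $g$ with top product $k$ satisfies
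$$D_S(f\|g)-D_S(f\|g^k)\ge-\log\sum_xf(x|S)\frac{g(x|S)}{g^k(x|S)}\ge0.$$
This gives the formula. The value is positive because $D_{\{1,k\}}(f\|g^k)>0$ for each $k$.

**(c)** The minimax theorem gives a distribution $\nu$ with $\sum_k\nu_kD_S(f\|g^k)\le I_*(f)$ for all $S$. The $\nu$-average of the log-likelihood ratios of $f$ to $g^k$ is therefore at most $I_*(f)t+U_t$, for a martingale $U$ with bounded increments.

By Lemma 3, this average exceeds $(1-\eta/2)L$ at time $\tau$ with probability tending to one. If also $\tau\le(1-\eta)L/I_*(f)$, then $U$ reaches $\eta L/2$ within $O(L)$ rounds. By Doob's inequality, that has probability $O(1/L)$. ∎

When $f=f^0$, the maximal $z_m$ equals $1/\Lambda_{|S|}$. So $g^k$ is the Ordinal Attraction preference with $k$ moved to the top, and the log-likelihood ratio of $f^0$ to $g^k$ is exactly $\ell Y_k$.

## Appendix C: Proof of Theorem 1

We work under $f^0$ and may assume $\mathbb E[\tau]<\infty$.

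**Step 1: Dual weights.** For $1\le j<\kappa$ and $2\le k\le K$, define
$$\mu^{(j)}_k=\begin{cases}c_k/\alpha_k,&k\le j,\\[3pt] \dfrac{c_{j+1}+\dots+c_\kappa}{\alpha_{j+1}+\dots+\alpha_\kappa},&k>j.\end{cases}$$
The ratios $c_k/\alpha_k$ strictly decrease. Hence $\mu^{(j)}$ strictly decreases up to index $j+1$ and is constant afterwards. For the same reason,
$$\sum_{i=2}^n\mu^{(j)}_i\alpha_i\le\Lambda_n\qquad(2\le n\le\kappa),$$
with equality exactly when $n\le j$ or $n=\kappa$.

The product in position $i$ has label at least $i$. By Lemma 1, it follows that $\mu^{(j)}\cdot d(S)\le1$ for every $S$.

Put $\mu=\mu^{(r)}$ and $\gamma(S)=1-\mu\cdot d(S)\ge0$. By Lemma 2, $\sum_k\mu_k=\ell T$. If $r\ge2$, the equality conditions above show that
$$\gamma(S)=0\iff S=[n]\text{ with }n\le r,\ \text{ or }\ |S|=\kappa\text{ and }S\supseteq[r].\tag{7}$$

**Step 2: The general bound.** Pathwise,
$$\tau=\mu\cdot Y(\tau)-\mu\cdot N(\tau)+\sum_{v\le\tau}\gamma(S_v).\tag{8}$$
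Lemma 3 gives $\mathbb E(L/\ell-Y_k(\tau))^+\le3/\ell$ for $k\ge2$. Therefore
$$\mathbb E[\tau]\ge T(L-3)+\sum_k\mu_k\mathbb E\big(Y_k(\tau)-L/\ell\big)^++\mathbb E\sum_{v\le\tau}\gamma(S_v).\tag{9}$$
This proves the first claim.

**Step 3: The critical case.** Suppose the second claim fails. Then along some sequence $\delta\downarrow0$ there are $\delta$-accurate policies with $\mathbb E[\tau]\le TL+o(\sqrt L)$.

Let $\mu'=\mu^{(r-1)}$. By Lemma 2, its entries also sum to $\ell T$. The difference $\mu-\mu'$ vanishes below $r$, is positive at $r$, and is constant on the tail. Hence
$$(\mu-\mu')\cdot N=(\mu_r-\mu'_r)H,\qquad H=N_r-\bar N.$$
Apply (8) and its analogue for $\mu'$, drop the nonnegative sums, and take the larger bound:
$$\tau\ge\ell T\min_{k\ge2}Y_k(\tau)-\min\{\mu\cdot N(\tau),\ \mu'\cdot N(\tau)\}.$$
Taking expectations,
$$\mathbb E[\tau]\ge T(L-3K)+\tfrac12(\mu_r-\mu'_r)\,\mathbb E|H(\tau)|.\tag{10}$$

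It remains to show that $\mathbb E|H(\tau)|$ is at least of order $\sqrt L$. Let $n_1,n_2,n_3$ count the rounds of the following types:

1. $|S|=\kappa$ and $S\supseteq[r]$;
2. $S=[r]$;
3. $\gamma(S)>0$.

By (7), all other rounds leave $Y_r$, $\bar Y$ and $H$ unchanged. Since $\alpha_r=\bar\alpha$,
$$\bar Y(\tau)=\frac{\bar\alpha n_1}{\Lambda_\kappa}+\bar N(\tau)+O(n_3),\qquad Y_r(\tau)-\bar Y(\tau)=\frac{\alpha_rn_2}{\Lambda_r}+H(\tau)+O(n_3).$$

By (9), both $\mathbb E[n_3]$ and $\mathbb E|Y_k(\tau)-L/\ell|$, for $k\ge2$, are $O(\sqrt L)$. Also $\mathbb E|N_k(\tau)|\le\kappa\sqrt{\mathbb E[\tau]}=O(\sqrt L)$. Thus $n_1/L\to\Lambda_\kappa/(\ell\bar\alpha)$ in probability, and $\mathbb E[n_2]=O(\sqrt L)$.

Rounds of types 2 and 3 therefore contribute to $H(\tau)$ a martingale sum with variance $O(\sqrt L)$. This is negligible on the scale $\sqrt L$.

In a type 1 round, the increment of $H$ is a fixed function of the chosen position. These increments are therefore i.i.d. with mean zero. They are nondegenerate, since choosing position $r$ gives $-(r-1)-(\kappa-r)/(K-r)\ne0$.

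Anscombe's (1952) theorem says that the central limit theorem for i.i.d. sums remains valid for a random number of terms that is asymptotic, in probability, to a diverging deterministic sequence. So $H(\tau)/\sqrt L$ has a nondegenerate normal limit. By Fatou's lemma, $\liminf\mathbb E|H(\tau)|/\sqrt L>0$. With (10), this contradicts our supposition. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 2

### D.1. Preliminaries

A score rises by at most one per round, and the chosen product's score does not rise. So some product is always active, and eliminated products keep the score $M$.

**Error probability.** Fix $J\subseteq\{2,\dots,K\}$. We claim that $p^{-\sum_{j\in J}w_{j1}(t)}$ is a supermartingale. It moves only when $1\in S$. In that case, with $a=|J\cap S|$, its expected relative change is
$$(p^{-1}-1)\sum_{j\in J\cap S}f(j|S)-(1-p^a)f(1|S).$$
This is nonpositive, because the sum is at most $(p+\dots+p^a)f(1|S)$.

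Since $Z_1=\max_J\sum_{j\in J}w_{j1}$, Ville's inequality shows that product 1 is eliminated with probability at most $2^{K-1}p^M\le\delta$. Termination is proved in Step 1 below.

**Comparing $Z$ with $Y$.** For $j<k$, the process $p^{-w_{kj}}$ is likewise a supermartingale. So $\mathbb P(\sup_tw_{kj}(t)\ge x)\le p^x$. Define
$$R=1+\sum_{j<k}\sup_{t\ge0}w_{kj}(t),$$
where the sum runs over all pairs. Then $\mathbb E[R]\le C$. The identity $Z_k-Y_k=\sum_{j<k}w_{kj}^++\sum_{j>k}w_{jk}^+$ gives
$$Z_k-(R-1)\le Y_k\le Z_k\le M.\tag{11}$$

**A change of clock.** For $2\le n\le\kappa$, let $\tau_n$ be the first time fewer than $n$ products are active. Put
$$u(t)=\sum_{v\le t}1/\Lambda_{|S_v|},\qquad\beta_n=\min\{\alpha_n,\bar\alpha\}.$$
Each increment of $u$ lies in $[1/\kappa,1]$. Since $c_2+\dots+c_n=\Lambda_n$,
$$\tau\wedge t=\sum_{n=2}^\kappa c_n\,u(\tau_n\wedge t).\tag{12}$$
In view of (1), we must compare $u(\tau_n)$ with $M/\beta_n$.

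Write $Y_{\max}=\max_kY_k$ and $\omega(t)=\max_{v\le t}\|N(v)\|$, using the maximum norm. Set $S_0=\emptyset$. Call a round *full* if it displays $\kappa$ products.

In a full round, positions $r+1,\dots,\kappa$ hold tail products. If $[r]\not\subseteq S$, so does position $r$. By Lemma 1,
$$\Lambda_\kappa\bar d(S)\ge\bar\alpha+\frac{\alpha_r}{K-r}\mathbf 1\{[r]\not\subseteq S\}\qquad(|S|=\kappa).\tag{13}$$
Consequently,
$$\bar Y(t)\ge Q(t):=\bar\alpha u(t)+\bar N(t)\qquad(t\le\tau_\kappa).\tag{14}$$
We use this definition of $Q(t)$ for all $t\le\tau$.

The following lemmas are proved in Section D.3.

**Lemma 4.** *Let $0\le s\le\tau$ and $j\notin S_s$.*

*(a) $Y_j(s)\ge Y_{\max}(s)-R$.*

*(b) Let $k\ge j$, and let $s'\le s$ be the last round with $k\notin S_{s'}$. Then*
$$Y_k(s)\ge Y_{\max}(s)-2R-2\|N(s)-N(s')\|.$$

**Lemma 5.** *Let $1\le t\le\tau_n$ and $k=\max S_t$. Let $s<t$ be the last round, possibly round 0, in which $k$ did not hold a position of at least $n$. Then $s\le\tau_\kappa$, some $j\le k$ is absent from $S_s$, and*
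$$Y_k(t)\ge Y_k(s)+\alpha_n\big(u(t)-u(s)\big)-\|N(t)-N(s)\|.\tag{15}$$
*Moreover, for all $0\le t\le\tau_n$,*
$$Y_{\max}(t)\ge\beta_nu(t)-2R-7\omega(t).\tag{16}$$

### D.2. Main Body of the Proof of Theorem 2

**Step 1: A square-root remainder in all cases.** By (11), (12) and (16),
$$\tau\wedge t\le\ell T\big(M+2R+7\omega(\tau\wedge t)\big).$$
In each round, the squared increments of the $Y_k$ sum to at most $\kappa^2$. Doob's inequality then gives $\mathbb E[\omega(\tau\wedge t)]\le2\kappa\sqrt{\mathbb E[\tau\wedge t]}$.

So $x=\mathbb E[\tau\wedge t]$ satisfies $x\le TL+C+C\sqrt x$. Solving and letting $t\to\infty$ yields
$$\mathbb E[\tau]\le TL+C(1+\sqrt L).$$
This proves termination and settles the critical case. From now on, assume the regular case.

**Step 2: We claim that $\alpha_n\mathbb E[u(\tau_n)]\le M+C$ for $2\le n\le r$.** Here $n<\kappa$ and $\beta_{n+1}>\alpha_n$. Let $s\le\tau_n$ be the last round with $[n]\not\subseteq S_s$. We first show that
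$$Y_{\max}(s)\ge\beta_{n+1}u(s)-C\big(R+\omega(s)\big).\tag{17}$$

If $s\le\tau_{n+1}$, this follows from (16). Otherwise put $a=\tau_{n+1}$. Rounds $a+1,\dots,s$ all display the same $n$ active products. This set omits an eliminated $j\le n$, and its last product $k$ exceeds $n$.

By (11), $Y_{\max}\ge M-R$ throughout these rounds. Lemma 4(b) gives $Y_k(a+1)\ge M-3R-4\omega(s)$. Since $k$ holds position $n$ and $Y_k(s)\le M$,
$$\alpha_n\big(u(s)-u(a+1)\big)\le3R+6\omega(s).$$
Also $Y_{\max}(s)\ge Y_{\max}(a)-R$. Applying (16) at time $a$ with index $n+1$, and using $R\ge1$, gives (17).

Next, Lemma 4(b) gives $Y_n(s)\ge Y_{\max}(s)-2R-4\omega(s)$. In rounds $s+1,\dots,\tau_n$, product $n$ holds position $n$. Thus
$$M\ge Y_n(s)+\alpha_n\big(u(\tau_n)-u(s)\big)+N_n(\tau_n)-N_n(s).$$
Combining these bounds with (17),
$$\alpha_nu(\tau_n)+N_n(\tau_n)\le M+CR+\sup_{v\ge0}\Big[C\omega(v)-\frac{\beta_{n+1}-\alpha_n}{\kappa}\,v\Big].$$
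By (6), the supremum has mean at most $C$. Since $\mathbb E[N_n(\tau_n)]=0$, the claim follows.

**Step 3: We claim that $\bar\alpha\,\mathbb E[u(\tau_{r+1})]\le M+C$.** Put $t=\tau_{r+1}$. Since $\mathbb E[\bar N(t)]=0$, it suffices to show that $\mathbb E[Q(t)]\le M+C$. If $r+1=\kappa$, this follows from (14). Otherwise $\alpha_{r+1}>\bar\alpha$ by Lemma 2.

We first show that there is $\eta>0$, depending only on $(K,\kappa,p)$, such that on every path some $a<t$ satisfies
$$Q(t)-M\le3R+6\Omega-\eta(t-a),\qquad\Omega=\max_{a\le v\le t}\|N(v)-N(a)\|.\tag{18}$$
Take $k$ and $s$ from Lemma 5 with $n=r+1$. Note that $k>r$. For small $\eta$ and any $a\le s$, (15) gives
$$M\ge Y_k(s)+\bar\alpha\big(u(t)-u(s)\big)+\eta(t-s)-2\Omega.\tag{19}$$

*Case $r=1$.* Take $a=s$. Either $k\notin S_s$ or $1\notin S_s$. In the first case, Lemma 4(a) applies to $k$. In the second, it gives $Y_{\max}(s)\le R$ because $Y_1=0$, while $Y_k(s)\ge-R$ by (11).

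Either way, $Y_k(s)\ge Y_{\max}(s)-2R\ge Q(s)-2R$. With (19), this proves (18).

*Case $r\ge2$.* Let $a\le s$ be the last round with $k\notin S_a$. Fix $\zeta\in(0,1)$ with $(1-\zeta)(\bar\alpha+\alpha_r/(K-r))>\bar\alpha$. Put $\tilde Y=(1-\zeta)\bar Y+\zeta Y_k$.

Each round in $(a,s]$ is full and displays $k$. If it displays all of $[r]$, then $d_k\ge\alpha_{r+1}/\Lambda_\kappa$. If not, the extra term in (13) is present. After decreasing $\eta$, the drift of $\tilde Y$ is at least $\bar\alpha/\Lambda_\kappa+\eta$ in both cases.

Lemma 4(a) and (14) give $\tilde Y(a)\ge Q(a)-R$. Since $Y_{\max}\ge\tilde Y$, Lemma 4(b) now gives
$$Y_k(s)\ge Q(a)+\bar\alpha\big(u(s)-u(a)\big)+\eta(s-a)-3R-3\Omega.$$
Combine this with (19) and with $Q(t)\le Q(a)+\bar\alpha(u(t)-u(a))+\Omega$ to obtain (18).

*Taking expectations in (18).* For each deterministic $b\ge0$, let
$$W_b=\sup_{v\ge b}\big[6\|N(v)-N(b)\|-\eta(v-b)/2\big].$$
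By (6), given the history at time $b$, the probability that $W_b>y$ is at most $2Ke^{-\theta y}$. Here $\theta>0$ depends only on $(K,\kappa,p)$.

Suppose $x=Q(t)-M>0$. By (18), $x\le3R+W_a-\eta(t-a)/2$. The increments of $Q$ are bounded by $2\kappa$, so $|Q(a)-M|\le x+2\kappa(t-a)$. With $\eta'=\min\{1/2,\eta/(4\kappa)\}$, these inequalities give
$$x/2\le3R+W^*,\qquad W^*=\sup_{b<\tau}\big[W_b-\eta'|Q(b)-M|\big].$$
For $y\ge0$, a union bound gives
$$\mathbb P(W^*>y)\le2Ke^{-\theta y}\,\mathbb E\sum_{b<\tau}e^{-\theta\eta'|Q(b)-M|}.$$

To bound the last sum, fix an interval of length one. If $Q$ lies in it $m$ rounds after its first visit, and before $\tau$, then $\bar N$ has fallen by at least $m\bar\alpha/\kappa-1$. By Azuma's inequality, these probabilities have a bounded sum over $m$. So each unit interval receives at most $C$ visits in expectation.

Summing over intervals bounds the expectation above by $C$. Hence $\mathbb E(W^*)^+\le C$, and the claim follows.

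**Step 4.** For $n>r$, we have $u(\tau_n)\le u(\tau_{r+1})$ and $\beta_n=\bar\alpha$. Steps 2 and 3 and (12) therefore give
$$\mathbb E[\tau]\le\sum_{n=2}^\kappa c_n\frac{M+C}{\beta_n}=\ell T(M+C)\le TL+C.$$
No constant depends on $f$. ∎

### D.3. Proofs of Auxiliary Lemmas

*Proof of Lemma 4.* (a) By (11), it suffices to show that $Z_j(s)\ge\max_kZ_k(s)-1$. This is clear if $s=0$ or $j$ has been eliminated.

Otherwise $\kappa<K$. Let $z(t)$ be the $(\kappa+1)$th smallest score at time $t$. In round $t+1$, displayed products start with scores at most $z(t)$. At least $K-\kappa$ products with scores at least $z(t)$ are not displayed.

So $z$ is nondecreasing and, by induction, $\max_kZ_k(t+1)\le z(t)+1$. An active product $j\notin S_s$ has $Z_j(s)\ge z(s-1)$. This proves (a).

(b) Part (a) gives $Y_k(s')\ge Y_j(s')-R$. In rounds $s'+1,\dots,s$, product $k$ is displayed, so $d_k\ge d_j$ by Lemma 1. Hence $Y_k(s)\ge Y_j(s)-R-2\|N(s)-N(s')\|$. Now apply (a) to $j$. ∎

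*Proof of Lemma 5.* If $S_t\subseteq S_s$, then $k$ would hold a position of at least $n$ in $S_s$. So there is some $j\in S_t\setminus S_s$, and $j\le k$. If $s\ge1$, this product was active but not displayed in round $s$, so that round was full. Thus $s\le\tau_\kappa$.

Inequality (15) follows from Lemma 1. Lemma 4(b) and (14) give $Y_k(s)\ge\bar\alpha u(s)-2R-5\omega(t)$. Substituting in (15) proves (16), which is trivial at $t=0$. ∎

### D.4. Proof of Corollary 2

Note that $K_0>\kappa$. By Lemma 2, a problem with $m\ge K_0$ products is regular, with constant $(m-1)t_0$, where $t_0=\Lambda_\kappa/(\ell A)$. The lower bound follows from Theorem 1.

For the upper bound, proceed in stages. If $n\ge K_0^2$ products remain, split them into $\lfloor n/K_0\rfloor\ge K_0$ groups with sizes in $[K_0,2K_0)$. Otherwise form one final group. In stage $j$, run BEP in each group with error probability $2^{-j}\delta$, and keep the winners. The best product is lost with probability at most $\delta$.

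All group sizes lie in $[K_0,K_0^2)$. By Theorem 2, a group of size $m$ in stage $j$ costs at most $(m-1)t_0(L+j\log2)+C''$ expected votes, with $C''$ depending only on $(\kappa,p)$.

The numbers $m-1$ sum to $K-1$ over all groups, and stage $j$ has at most $2^{1-j}K$ entrants. Summing gives $(K-1)t_0L+C'K$. ∎

## Appendix E: Proof of Theorem 3

**Accuracy.** If the candidate is not product 1, then $e^{G_1(t)}$ is a supermartingale by (2). So Step 2 names a wrong product with probability at most $\delta/2$. The same holds for Step 3.

Step 2 lasts at most
$$t_{\max}=\lceil T(L+\log2+B^3)\rceil$$
rounds, because one of its two exit conditions must hold at that time. Hence GVP stops almost surely.

**Proof of (5).** Condition on the plan. For each $k$, the increments of $G_k$ are i.i.d. in $[-B,B]$. For the analysis, continue them indefinitely.

Suppose Step 2 is abandoned at time $t\ge81B^4$, and put $s=\lfloor t/2\rfloor$. Condition (3) holds at $t$ and fails at $s$. Since $2\le t/s\le3$, some $k$ satisfies
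$$\frac tsG_k(s)-G_k(t)>(2^{1/4}-1)t^{3/4}-2B^3\ge\frac{t^{3/4}}{10}.$$

The left side has mean zero, whatever the drift of $G_k$. It is a sum of $t$ independent terms, each bounded by $2B$. By Hoeffding's inequality, abandonment at time $t$ has probability at most $Ke^{-\sqrt t/(800B^2)}$.

The expected number of votes spent on an abandoned Step 2 is thus at most
$$81B^4+K\sum_{t\ge1}te^{-\sqrt t/(800B^2)}\le CB^8.$$

Let $q$ be the probability of abandonment. Since Step 3 uses fresh votes, Theorem 2 gives
$$\mathbb E_f[\tau]\le|\mathcal S|B^4+CB^8+(1-q)t_{\max}+q\big(TL+C\psi(\delta)\big).$$
This proves (5).

**Proof of (4).** Fix $f$ and write $I=I_*(f)$. Proposition 1(c) gives $\liminf\mathbb E_f[\tau]/L\ge1/I$. If $I\le1/T$, the matching upper bound follows from (5). Otherwise take any $\eta>0$ with $I-2\eta>1/T$.

By Proposition 1, for large $B$ there is a plan of rate $I$ under $f$. It uses candidate 1, an optimal $\lambda$, and $\phi_k=\log(f/g^k)$.

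The rates of any plan under $f$ and $\hat f$ differ by at most $B\max_S\|\hat f(\cdot|S)-f(\cdot|S)\|_1$. This quantity has mean $O(1/B)$. So, with probability tending to one, the chosen plan has rate at least $I-\eta$ under $f$.

Given such a plan, (6) shows that with probability at least $1-Ke^{-\eta B}$,
$$G(t)\ge(I-2\eta)t-B^3/2\quad\text{for all }t.$$
For large $B$, this line lies above the boundary in (3) at every $t$. Step 2 then names the candidate within $(L+o(L))/(I-2\eta)$ rounds.

The event that it fails to do so has vanishing probability. On that event, the conditional expected total cost is $O(L)$. Step 1 costs $o(L)$. Hence $\limsup\mathbb E_f[\tau]/L\le1/(I-2\eta)$. Letting $\eta\downarrow0$ completes the proof. ∎

## Appendix F: Proof of Theorem 4

Let $S^\circ=\{1,2,4\}$. Since $\kappa=K\ge4$, we have $r=K-1$, and (7) gives $\gamma(S^\circ)>0$.

**Step 1: An easier preference that differs from $f^0$ only on $S^\circ$.** Let $f^1$ agree with $f^0$ elsewhere, and put
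$$f^1(\cdot|S^\circ)=(1-\xi-\xi^2,\ \xi,\ \xi^2).$$
For small $\xi>0$, we have $f^1\in\mathcal M_p$. We claim that $T_1:=1/I_*(f^1)<T$ for small $\xi$.

Consider FCR's nested design. It puts mass $x_n=\Lambda_n(1/\alpha_n-1/\alpha_{n+1})/\ell$ on $[n]$ for $2\le n<K$, and mass $x_K=\Lambda_K/(\ell\alpha_K)$ on $[K]$. Summation by parts shows that the total mass is $T$.

On these sets $f^1=f^0$. So the total divergence against $g^k$ is $\sum_{n\ge k}x_n\ell\alpha_k/\Lambda_n=1$ for each $k\ge2$. The set $[2]$ contributes only against $g^2$, at rate $\ell\alpha_2/\Lambda_2<\ell$.

On the other hand, $g^2(1|S^\circ)\le p/(1+p)$. Therefore
$$\liminf_{\xi\downarrow0}D_{S^\circ}(f^1\|g^2)\ge\log(1+1/p)>\ell.$$
For small $\xi$, we can thus replace the mass on $[2]$ by a strictly smaller mass on $S^\circ$ and keep every total at least 1. Proposition 1(b) gives $T_1<T$. Fix such a $\xi$.

**Step 2: A bounded excess misses this preference.** By Corollary 1, $V(\delta)=TL+O(1)$. Suppose an accurate family has $\mathbb E_{f^0}[\tau]-TL$ bounded above along a sequence $\delta\downarrow0$. By (9), the expected number of displays of $S^\circ$ under $f^0$ is then at most some fixed $n_0>0$.

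Fix $\eta\in(0,1)$. Let $\mathcal E$ be the event that $S^\circ$ is displayed at most $2n_0$ times and $\tau>(1-\eta)TL$. Markov's inequality and Proposition 1(c), with $I_*(f^0)=1/T$, give $\mathbb P_{f^0}(\mathcal E)\ge\frac12-o(1)$.

On $\mathcal E$, the likelihood ratio of $f^1$ to $f^0$ is at least $\xi^{4n_0}$. Hence
$$\mathbb P_{f^1}\big(\tau>(1-\eta)TL\big)\ge\tfrac12\xi^{4n_0}-o(1).$$
By Proposition 1(c), we also have $\mathbb P_{f^1}(\tau>(1-\eta)T_1L)\to1$. Combining these bounds and letting $\eta\downarrow0$ gives, along the sequence,
$$\liminf\frac{\mathbb E_{f^1}[\tau]}{L}\ge T_1+\tfrac12\xi^{4n_0}(T-T_1)>\frac1{I_*(f^1)}.$$
So the family violates (4). ∎
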